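# Estimation of Cross-Sectional Dependence in Short Panels: The Optimal Rate and Exact Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponent of cross-sectional dependence is $\alpha_0$ when latent factors affect $[N^{\alpha_0}]$ of the $N$ units of a panel observed over $T$ periods. Gao, Pan, Yang and Zhang (2019) estimate it at rate $\min(N^{\alpha_0},T)^{1/2}\log N$, and need $T$ to be a power of $N$ when $\alpha_0<1/2$. In their model, where the affected units come first, this paper attains the optimal rate $N^{\alpha_0}\log N$ for every $\alpha_0\in(0,1]$, even with two periods. For units in unknown order and $T\sim c\log N$, we find the exact threshold above which $\alpha_0$ can be estimated. This is done for Gaussian errors with unknown serial and cross-sectional correlation, and for errors of unknown distribution with Gaussian white-noise factors. In both cases the affected units can be counted in panels too short for any method to locate them.

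## 1 Introduction

Cross-sectional dependence is present in most large panels, so its extent is more informative than its existence. Bailey, Kapetanios and Pesaran (2016) measure the extent by the exponent $\alpha_0$ for which $M=[N^{\alpha_0}]$ units load on the common factors. Their estimator uses the variance of the cross-sectional average and requires $\alpha_0>1/2$.

Gao, Pan, Yang and Zhang (2019), henceforth GPYZ, reach smaller exponents by using an autocovariance instead. Their Theorem 1 treats a scale parameter $\kappa_\tau$ as known. Their Theorem 2 estimates $(\alpha_0,\kappa_\tau)$ jointly, using the fact that the loaded units are listed first. Both have rate $v_{NT}^{1/2}\log N$ for $\alpha_0$, where $v_{NT}=\min(M,T)$. For $\alpha_0<1/2$, the centred joint limit requires serially correlated factors, a vanishing error autocovariance, and $T\gg N^{2-3\alpha_0}/\log^2N$.

Later methods do not use an ordering. Bailey, Kapetanios and Pesaran (2021) count significant loadings, and need $\alpha_0>1/2$ when the factors are latent. Uematsu and Yamagata (2023) count nonzero penalized loadings. Wei and Zhang (2023) count screened principal component loadings, under conditions that include $\alpha_0>1/2$ and $T\gg N^{2-2\alpha_0}$. Chen and Lam (2024) work with the covariance matrix, with error of order $1/\log N$ when the scale is unknown. These methods are developed for long panels. The last three also treat the strengths of weaker factors, which we do not.

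This paper makes three contributions.

1. In the model of GPYZ, a new joint estimator recovers $M$ up to $O_P(1)$ units, and estimates $\kappa_\tau$ with a centred normal limit. No relation between $N$ and $T$ is needed, and the factors need not be more persistent than the errors (Theorem 1).

2. For an unknown order and Gaussian errors, we determine the exact threshold for consistent estimation. One estimator attains it without knowing the factors, their number, the loading distribution or the error covariances (Theorem 2).

3. For an unknown order and an unknown error distribution, we calibrate a count of units against the same count in a time-shifted window (Theorem 3). With Gaussian white-noise factors, this estimator attains the exact threshold of its model (Theorem 4).

In the last two settings there is a range of $T$ in which $\alpha_0$ is estimable although every selected set of about $M$ units misses almost all the loaded ones. Methods that work by recovering the loaded units cannot reach this range.

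Several ideas are borrowed. Theorem 1 treats $M$ as a change point, in the manner of Bai (1994). The curve in Theorem 2 is the detection boundary of Ingster (1997) and Donoho and Jin (2004), and choosing the sparsest normal mixture within a confidence band is due to Cai, Jin and Low (2007). The penalized excess count in Theorem 3, and the linear form of its boundary, come from Meinshausen and Rice (2006). These four mixture papers concern independent scalar statistics with a known null law. Here the direction of the signal is latent, the null law is unknown and the units are dependent. Related calibrations use permutations (Stoepker et al., 2020) or time shifts (Harris, 2020).

Section 2 sets out the model. Section 3 gives the estimators and their properties, and Section 4 concludes. Appendix A proves the main results from lemmas that are stated in Appendix B and proved in Appendix C.

## 2 The model

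As in GPYZ, we observe
$$x_{it}=\mu_i+\beta_i'F_t+u_{it},\qquad i\le N,\quad t\le T, \tag{2.1}$$
where $F_t=(f_t',\dots,f_{t-s}')'\in\mathbb R^r$ is unobserved and $r$ is fixed. Let $\alpha_0\in(0,1]$, $M=[N^{\alpha_0}]$ and $\Sigma_\tau=E(F_tF_{t+\tau}')$. Write $x_i,u_i\in\mathbb R^T$ for the series of unit $i$, and $\mathbf F$ for the $T\times r$ factor matrix.

Limits are taken as $N\to\infty$. The constant $C_0\ge1$ is fixed, and $C$ denotes a generic constant. We write $|\cdot|$ for the Euclidean or Frobenius norm. For a vector $y$ of any length $n$, we use the seminorm $\|y\|=\{n^{-1}\sum_t(y_t-\bar y)^2\}^{1/2}$.

**Assumption 1 (factors).** $f_t=\sum_{j\ge0}b_j\zeta_{t-j}$, with scalars $b_j$ satisfying $0<\sum_j|b_j|<\infty$. All components of all $\zeta_t$ are i.i.d. with mean zero, variance one and finite fourth moment.

**Assumption 2 (errors).** $u_{it}=\sum_{j\ge0}\phi_{ij}\sum_{l\in\mathbb Z}\xi_{jl}\nu_{j,t-l}$. The $\nu_{jl}$ are i.i.d. copies of $\nu$, which has mean zero, variance one and $E|\nu|^q<\infty$ for some $q\ge4$. All the sums $\sum_i|\phi_{ij}|$, $\sum_j|\phi_{ij}|$ and $\sum_l|\xi_{jl}|$ are at most $C_0$.

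The next three assumptions are alternatives to one another.

**Assumption 3 (ordered units).** The entries of $\beta_1,\dots,\beta_M$ are i.i.d. with mean $\mu_v\ne0$ and variance $\sigma_v^2<\infty$. The other loadings are nonrandom, with $\max_{n>M}|\sum_{i=M+1}^n\beta_i|\le C_0$. Loadings, factors and errors are independent.

When the order is unknown, there is an unknown set $S$ of $M$ units, and the loadings outside it are nonrandom with
$$\sum_{i\notin S}|\beta_i|^2\le C_0. \tag{2.2}$$

**Assumption 4 (unknown order, Gaussian errors).** Condition (2.2) holds. The $\beta_i$, $i\in S$, are i.i.d. from a fixed law with nonzero mean and compact support $\mathcal V$. The errors are jointly centred Gaussian with $E(u_{it}u_{jt'})=\gamma(t-t')\pi_{ij}$, where $\Pi=(\pi_{ij})$ is a correlation matrix of spectral norm at most $C_0$. The fixed sequence $\gamma$ is absolutely summable, and $\sum_k\gamma(k)\cos(kx)>0$ for all $x$. Loadings, factors and errors are independent.

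**Assumption 5 (unknown order, unknown error law).** All loadings are nonrandom and (2.2) holds. The errors outside $S$ satisfy Assumption 2 and are independent of the factors. For each $i\in S$ there is a constant $\sigma_i^2\ge1/C_0$ such that, for all $w\in\mathbb R^T$ and all blocks $W$ of consecutive periods,
$$E\big(|w'u_i|^{q/2}\mid\mathbf F\big)\le C_0|w|^{q/2},\qquad E\Big(\Big|\sum_{t\in W}(u_{it}^2-\sigma_i^2)\Big|^{q/2}\,\Big|\,\mathbf F\Big)\le C_0|W|^{q/4}. \tag{2.3}$$

These assumptions relate to those of GPYZ as follows.

1. Assumptions 1–3 with $q=4$ are their setting, without their separable error covariance and their sixth moments for the loadings. The row sums of $(\phi_{ij})$ and the fourth moment of $\nu$ are used in their proof of Lemma 2. The bounded partial sums are used in their expansion (3.4).

2. Assumption 4 retains their separable covariance. Condition (2.2) is additional. Without an order, a bound on a signed sum of loadings does not limit the number of large ones.

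3. By Lemma 1, (2.3) holds for errors that satisfy Assumption 2 and are independent of the factors. It also permits some dependence on the factors. Random loadings that are independent of the factors and errors are handled by conditioning.

## 3 The estimation method

Let $\hat\sigma_n(\tau)$ be the lag-$\tau$ sample autocovariance of $n^{-1}\sum_{i\le n}x_{it}$. As in GPYZ, the divisor is $T-\tau$, and each of the two segments is centred at its own mean.

### 3.1 The joint estimator for ordered units

The quantity $n\hat\sigma_n(0)$ grows like $n$ up to $n=M$, and then decays like $M^2/n$. We therefore let $\tilde M$ be its smallest maximizer over $1\le n\le N$, and set
$$\tilde\alpha=\frac{\log\tilde M}{\log N},\qquad \tilde\kappa_\tau=\hat\sigma_{\tilde M}(\tau). \tag{3.1}$$
The target of $\tilde\kappa_\tau$ is $\kappa_\tau=E(g_tg_{t+\tau})$, where $g_t=\boldsymbol\mu'F_t$ and $\boldsymbol\mu=\mu_v\mathbf 1$.

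### 3.2 The estimator for an unknown order and Gaussian errors

For a unit vector $w\in\mathbb R^T$ with $w\perp\mathbf 1$, put $\hat s_w^2=N^{-1}\sum_i(w'x_i)^2$ and $z_i=w'x_i/\hat s_w$. With $h=1/\log N$ and $A_N^2=2(1+h^2)\log N$, define
$$K(w,y)=\frac{\sqrt{1+h^2}}{h}\sum_{i=1}^N\exp\Big\{-\frac{(z_i-A_Ny)^2}{2h^2}\Big\},\qquad 0\le y\le\log N.$$
A score with law $\mathcal N(A_N\theta,1)$ contributes exactly $N^{-(y-\theta)^2}$ to the mean of $K$.

Let $\check M$ be the smallest $n\in\{1,\dots,N\}$ such that, for every $w$, some real $\theta_1,\dots,\theta_n$ satisfy
$$\sup_y\Big|K(w,y)^{1/2}-\Big(N^{1-y^2}+\sum_{j\le n}N^{-(y-\theta_j)^2}\Big)^{1/2}\Big|\le\log^5N. \tag{3.2}$$
Put $\check M=N$ if there is no such $n$. We set $\check\alpha=\log\check M/\log N$ when $N\hat\sigma_N(0)\le\log N$. Otherwise we set $\check\alpha=1+\log\hat\sigma_N(0)/(2\log N)$, the basic estimator of Bailey, Kapetanios and Pesaran (2016).

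### 3.3 The estimator for an unknown order and an unknown error law

By stationarity, about equally many error series resemble a given time pattern in two shifted windows. The loaded units, in contrast, resemble the realized factor path in only one of the windows.

Call $L\ge2$ admissible if $L+\lceil\sqrt L\rceil\le T$. Let $x_i^{(1)}\in\mathbb R^L$ contain periods $1,\dots,L$, and let $x_i^{(2)}$ contain these periods shifted forward by $\lceil\sqrt L\rceil$. Take $\rho\in[0,1]$ and a nonzero subspace $V\subset\mathbf 1^\perp\subset\mathbb R^L$ with projection $P_V$. Define
$$\psi(y)=\min\{1,(\|P_Vy\|-\rho\|y\|)_+\log N\},\qquad G_a=\sum_{i=1}^N\psi(x_i^{(a)})^2,\quad a=1,2.$$
Thus $G_a$ is a smoothed count of the units whose multiple correlation with $V$ exceeds $\rho$. For a tuning sequence $\omega_N$, put $\Delta=(\omega_NL\dim V)^{1/2}$ and
$$\hat M=\max\Big\{1,\ \sup_{L,V,\rho}\big[G_1-(\sqrt{G_2}+\Delta)^2\big]\Big\},\qquad\hat\alpha=\frac{\log\hat M}{\log N}. \tag{3.3}$$

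### 3.4 Asymptotic properties

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose either that $T\to\infty$, or that $T\ge2$ is fixed and $P(g_1=\dots=g_T)=0$.*

*(i) $\tilde M-M=O_P(1)$, and hence $\tilde\alpha-\alpha_0=O_P\{(N^{\alpha_0}\log N)^{-1}\}$.*

*(ii) Let $T\to\infty$, $v_{NT}/M\to c_1$ and $v_{NT}/T\to c_2$. For every fixed $\tau\ge0$,*
$$v_{NT}^{1/2}(\tilde\kappa_\tau-\kappa_\tau)\xrightarrow{d}\mathcal N\Big(0,\ c_1\sigma_v^2|(\Sigma_\tau+\Sigma_\tau')\boldsymbol\mu|^2+c_2\sum_{k\in\mathbb Z}\mathrm{Cov}(g_0g_\tau,g_kg_{k+\tau})\Big).$$

**Remark 1.** For $\alpha_0<1$, all exponents $\alpha$ with $[N^\alpha]=M$ generate the same data. They fill an interval of length asymptotic to $(M\log N)^{-1}$, so no estimator improves the rate in (i) locally uniformly. Also, for any $d_N\to\infty$, the interval $\tilde M\pm d_N$ covers $M$ with probability tending to one.

Two definitions are needed for the lower bounds. Consider a family of panels indexed by $S$. Draw $S$ uniformly among the sets of size $M$, and reveal the factors along with the data.

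- The exponent is *undetectable* if the law of the observations approaches, in total variation, their law under $S=\emptyset$.
- The units are *unlocatable* if every estimated set $\hat S$ with $|\hat S|\le2M$ has $E|\hat S\cap S|=o(M)$.

Two undetectable exponents cannot be told apart. Hence no estimator is consistent at both for all sequences $S$.

Under Assumption 4, let $\gamma^-(k)$ be the Fourier coefficients of $1/\sum_k\gamma(k)\cos(kx)$, and define
$$H=\sum_{k\in\mathbb Z}\gamma^-(k)\Sigma_k,\qquad I_G=\tfrac12\max_{v\in\mathcal V}v'Hv,\qquad 
\alpha_G(\lambda)=\begin{cases}\tfrac12-\lambda,&\lambda\le\tfrac14,\\ (1-\sqrt\lambda)_+^2,&\lambda>\tfrac14.\end{cases}$$

**Theorem 2.** *Let Assumptions 1 and 4 hold, let $T/\log N\to c\in(0,\infty)$, and put $\lambda=cI_G$.*

*(i) If $\alpha_0>\alpha_G(\lambda)$, then $\check\alpha\xrightarrow{P}\alpha_0$.*

*(ii) Fix any such laws of the factors and loadings and any such $\gamma$. Take $\Pi=\mathbf I$, all $\mu_i=0$, and $\beta_i=0$ outside $S$. Then the exponent is undetectable if $\alpha_0<\alpha_G(\lambda)$, and the units are unlocatable if $\alpha_0<1-\lambda$.*

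**Remark 2.** Take one factor of unit variance, white errors of unit variance, loadings uniform on $[0,1]$, and $\alpha_0=1/4$. The threshold for estimating $\alpha_0$ is $T\sim\frac12\log N$, whereas the units remain unlocatable up to $T\sim\frac32\log N$. The consistency condition of GPYZ for their joint estimator requires $T\gg N/\log^2N$, with the order known.

Under Assumption 5, the penalty must allow for the number of units that one large innovation can reach. Define
$$\chi(B)=\sup_j\sum_i\min(1,B|\phi_{ij}|)+\sup_i\sum_j\min(1,B|\phi_{ij}|),$$
$$D_N=1+\inf_{B\ge1}\big\{\chi(B)^2+NE[\nu^21(|\nu|>B)]\big\}.$$
The choice $B=N^{1/q}$ always gives $D_N=O(N^{2/q})$. Moreover, $D_N$ is at most a power of $\log N$ in each of two cases:

- $E\exp(|\nu|^\delta)<\infty$ for some $\delta>0$. Take $B=(2\log N)^{1/\delta}$.
- $|\phi_{ij}|$ decays geometrically in $|i-j|$ under some unknown labelling. Take $B=N^{1/2}$. Four moments suffice here.

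Let $R_i=\{\beta_i'\Sigma_0\beta_i/(\beta_i'\Sigma_0\beta_i+\sigma_i^2)\}^{1/2}$ and $M(R)=\#\{i\in S:R_i\ge R\}$.

**Theorem 3.** *Let Assumptions 1 and 5 hold, and let $\omega_N/(D_N\log^3N)\to\infty$.*

*(i) $P(\hat M\le M)\to1$ for every sequence $T$.*

*(ii) For each $R\in(0,1)$ there is $J>0$, depending only on $R$ and the law of the factors, such that for every admissible sequence $L\to\infty$,*
$$(M(R)-\hat M)_+=O_P\big(ML^{-q/4}+\omega_NL+(\omega_NLNe^{-JL})^{1/2}\big). \tag{3.4}$$

**Proposition 1.** *In Theorem 3, let $D_N$ be at most a power of $\log N$, and take $\omega_N=\exp(\sqrt{\log N})$. Suppose that $T\to\infty$ and $\liminf JT/\log N>1-2\alpha_0$.*

*(i) If $\liminf M(R)/M>0$, then $\hat\alpha-\alpha_0=O_P(1/\log N)$.*

*(ii) If $M(R)=M$, then $(\hat\alpha-\alpha_0)\log N=O_P(T^{-q/4}+\omega_NM^{-q/(q+4)})$.*

For $q>4$ the last bound is $o_P(v_{NT}^{-1/2})$. Under these conditions $\hat\alpha$ improves on the rate of GPYZ, although it uses neither the order nor $\kappa_\tau$. For $\alpha_0>1/2$, $T$ may diverge arbitrarily slowly.

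**Theorem 4.** *Let the $F_t$ be i.i.d. $\mathcal N(0,\mathbf I_r)$, let $T/\log N\to c\in(0,\infty)$, and put $I(R)=-\frac12\log(1-R^2)$. Consider the panels that satisfy Assumption 5 with $M(R)=M$ and with $D_N$ at most a power of $\log N$.*

*(i) If $\alpha_0>\{1-cI(R)\}/2$ and $\omega_N=\exp(\sqrt{\log N})$, then $\hat M/M\xrightarrow{P}1$.*

*(ii) For $C_0$ large enough, these panels include a family in which the exponent is undetectable if $\alpha_0<\{1-cI(R)\}/2$, and the units are unlocatable if $\alpha_0<1-cI(R)$.*

In the family of part (ii), the errors of the loaded units have conditional mean zero given the factors, but are not independent of them. Theorem 2 gives the threshold under independence and normality.

## 4 Conclusions and discussion

When the loaded units come first, $\alpha_0$ can be estimated as accurately as its definition permits, from a fixed number of periods. When their positions are unknown, Theorems 2 and 4 give the exact number of periods needed, to first order. This number is smaller than the number needed to find the units.

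The results are asymptotic. The estimators $\check\alpha$ and $\hat\alpha$ involve nonconvex searches and conservative tolerances, and we have not studied their finite-sample behaviour. The boundary cases remain open, as does the exact constant of Theorem 4 for other factor processes.

## Appendix A: Proofs of the main results

### A.1 Proof of Theorem 1

(i) Let $X_n=\sum_{i\le n}(x_i-\mu_i\mathbf 1)$, so that $\tilde M$ maximizes $Q_n=\|X_n\|/\sqrt n$. Write $X_n=\min(n,M)g+W_n$ with $g=(g_1,\dots,g_T)'$. Since $\Sigma_0$ is positive definite, the hypotheses give $1/\|g\|=O_P(1)$.

By Assumption 3 and Lemma 1(b), $E\|W_n-W_k\|^2\le C|n-k|$ for $0\le k,n\le N$. An increment from $k$ of length at most $2^j$ is a sum of at most $j+1$ dyadic increments, one from each level. The Cauchy–Schwarz inequality therefore gives
$$E\max_{|n-k|\le2^j}\|W_n-W_k\|^2\le C(j+1)^22^j.$$
Summing over $j$, we obtain, uniformly in $k$,
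$$EU_k^2\le C,\qquad U_k=\max_{n\ne k}\frac{\|W_n-W_k\|}{|n-k|^{1/2+\alpha_0/4}}.$$

Taking $k=0$ shows that $Q_n=\|g\|\min(n,M)/\sqrt n+o_P(\sqrt M)$ uniformly in $n$. For $n\notin[M/2,2M]$ we have $\min(n,M)/\sqrt n\le\sqrt{M/2}$. Hence $\tilde M\in[M/2,2M]$ with probability tending to one.

Take $n$ in this interval, and put $d=|n-M|$ and $\bar g=X_M/M$. Then $\|\bar g-g\|=o_P(1)$. For $n>M$ we have $X_n=M\bar g+W_n-W_M$. For $n<M$ we have $X_n=n\bar g+d(\bar g-g)+W_n-W_M$. In both cases,
$$\|X_n\|\le\min(n,M)\|\bar g\|+d\|\bar g-g\|+U_Md^{3/4}.$$
The inequality $Q_n\ge Q_M$ means that $\|X_n\|\ge\sqrt{nM}\,\|\bar g\|$. Since $\sqrt{nM}-\min(n,M)\ge d/3$, it implies
$$d\,(\|\bar g\|/3-\|\bar g-g\|)\le U_Md^{3/4}.$$
Thus $|\tilde M-M|\le(4U_M/\|g\|)^4$ with probability tending to one, which proves (i).

(ii) Let $\mathcal C(y,z)$ be the lag-$\tau$ sample cross-covariance. It is bilinear, and $|\mathcal C(y,z)|\le2\|y\|\|z\|$ when $T\ge2\tau$. The bounds in (i) give $\|X_{\tilde M}-X_M\|=O_P(1)$, so $\tilde\kappa_\tau=\mathcal C(\bar g,\bar g)+O_P(1/M)$.

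Now $\bar g=\mathbf F\bar\beta+\bar u$, where the averages are over $i\le M$. By Lemma 1(b), $\mathcal C(\bar u,\bar u)=O_P(1/M)$. By the same lemma, the two cross terms have conditional mean zero and conditional variance $O_P\{(MT)^{-1}\}$ given the factors and loadings. Since $\bar\beta-\boldsymbol\mu=O_P(M^{-1/2})$, Lemma 1(a) yields
$$\tilde\kappa_\tau-\kappa_\tau=(\bar\beta-\boldsymbol\mu)'(\Sigma_\tau+\Sigma_\tau')\boldsymbol\mu+\{\mathcal C(g,g)-\kappa_\tau\}+O_P(1/v_{NT}).$$

The two leading terms are independent. The first obeys the classical central limit theorem. For the second, $g_t$ is a linear process with summable coefficients and i.i.d. innovations with four moments. Its sample autocovariance is therefore $\sqrt T$-asymptotically normal with variance $\sum_k\mathrm{Cov}(g_0g_\tau,g_kg_{k+\tau})$ (Brockwell and Davis, 1991, Proposition 7.3.4). ∎

### A.2 Proof of Theorem 2

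(i) We have $N^2\hat\sigma_N(0)=\|\sum_ix_i\|^2$. By (2.2) and the bound on $\Pi$,
$$\Big\|\sum_ix_i\Big\|=\Big\|\mathbf F\sum_{i\in S}\beta_i\Big\|+O_P(\sqrt N).$$
The first term on the right, divided by $M$, converges in probability to a positive constant. If $\alpha_0>1/2$, the second definition of $\check\alpha$ therefore applies with probability tending to one, and it is consistent.

Now let $\alpha_0\le1/2$, so that the first definition applies with probability tending to one. Lemma 2(b) gives $P(\check M\le M)\to1$. It remains to bound $\check\alpha$ from below.

Let $v^*$ maximize $v'Hv$ over $\mathcal V$. In the notation of Lemma 2, take $w$ proportional to $\Gamma^\circ\mathbf Fv^*$. We have $\Gamma^\circ\mathbf 1=0$ and $\Gamma^\circ\Gamma\Gamma^\circ=\Gamma^\circ$. Lemma 2(a) then gives, uniformly in $i\in S$,
$$\theta_i(w)=\sqrt\lambda\;\frac{v^{*\prime}H\beta_i}{v^{*\prime}Hv^*}+o_P(1).$$
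The ratio is at most one by the Cauchy–Schwarz inequality. Because $v^*$ lies in the support, for every $\epsilon>0$ the ratio exceeds $1-\epsilon$ for a positive limiting fraction of $S$. Hence, for each fixed $y>\sqrt\lambda$,
$$m(w,y)=N^{\alpha_0-(y-\sqrt\lambda)^2+o_P(1)}. \tag{A.1}$$

Since $\alpha_0>\alpha_G(\lambda)$, some $y>\sqrt\lambda$ satisfies
$$\alpha_0-(y-\sqrt\lambda)^2>\max\{0,(1-y^2)/2\}. \tag{A.2}$$
Indeed, take $y=2\sqrt\lambda$ if $\lambda\le1/4$, take $y=1$ if $1/4<\lambda<1$, and take $y$ slightly above $\sqrt\lambda$ if $\lambda\ge1$. By continuity there are two such points $y_1<y_2$. Put $d_k=y_k-\sqrt\lambda$.

Let $m^*(y)=\sum_{j\le\check M}N^{-(y-\theta_j)^2}$ be a sum that satisfies (3.2) at this $w$. The sum $m=m(w,y)$ also satisfies (3.2), so
$$|m^*-m|\le4(N^{1-y^2}+m)^{1/2}\log^5N+4\log^{10}N.$$
By (A.1) and (A.2), this is $o_P(m)$ at $y_1$ and $y_2$. Thus $m^*(y_k)=N^{\alpha_0-d_k^2+o_P(1)}$.

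With $p=d_2/d_1>1$, every real $\theta$ satisfies
$$(y_2-\theta)^2\le p(y_1-\theta)^2+\tfrac{p}{p-1}(y_2-y_1)^2=p(y_1-\theta)^2+d_2(d_2-d_1).$$
Jensen's inequality now gives
$$m^*(y_2)/\check M\ge N^{-d_2(d_2-d_1)}\{m^*(y_1)/\check M\}^p.$$
Take logarithms to base $N$. The terms in $d_1$ and $d_2$ cancel, leaving $(p-1)(\alpha_0-\check\alpha)\le o_P(1)$. This proves (i).

(ii) Given the factors, the likelihood ratio of a loaded series to an unloaded one is
$$\ell(x)=E_v\exp\big(v'\mathbf F'\Gamma^{-1}x-\tfrac12v'\mathbf F'\Gamma^{-1}\mathbf Fv\big),$$
where $v$ has the loading distribution. By Jensen's inequality and Lemma 2(a), $E_0\ell^p\le N^{p(p-1)\lambda+o_P(1)}$. The quantity in Lemma 5 therefore satisfies
$$\varepsilon_p\le N^{(p-1)(\alpha_0-1+p\lambda)+o_P(1)}.$$
If $\alpha_0<1-\lambda$, this tends to zero for $p$ close to one. If $\alpha_0<\alpha_G(\lambda)$, then $\lambda<1$, and $p=\min(2,\lambda^{-1/2})$ gives $M\varepsilon_p\le N^{p\{\alpha_0-\alpha_G(\lambda)\}+o_P(1)}$, which tends to zero. Lemma 5 yields both claims. ∎

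### A.3 Proof of Theorem 3

Split $G_a=G_a^S+G_a^0$ into the sums over $S$ and its complement. We work on the event of Lemma 3. There,
$$G_1\le M+G_1^0\le M+(\sqrt{G_2}+\Delta)^2$$
for all $(L,V,\rho)$, which proves (i).

For (ii), fix $\rho\in(0,R)$, take $J$ from Lemma 4, and put $\eta=\min(\rho,R-\rho)/8$. Let $\mathbf F_a$ be the centred factor matrix of window $a$, and let $P_a$ project onto its column space. We evaluate (3.3) at $P_V=P_1$.

*Units in $S$.* Write $\varsigma_i^2=\beta_i'\Sigma_0\beta_i$. By Lemma 1(a), $\mathbf F_a'\mathbf F_a/L\to\Sigma_0$ and $\mathbf F_1'\mathbf F_2/L\to0$ in probability. So, with probability tending to one, $\dim V=r$ and, for all $i$ and $a$,
$$\big|\|\mathbf F_a\beta_i\|-\varsigma_i\big|\le\eta\varsigma_i,\qquad\|P_1\mathbf F_2\beta_i\|\le\eta\varsigma_i.$$

Call $i\in S$ regular if
$$\big|\|u_i^{(a)}\|-\sigma_i\big|\le\eta\sigma_i\quad\text{and}\quad\|P_{a'}u_i^{(a)}\|\le\eta\sigma_i\qquad\text{for all }a,a'\in\{1,2\}.$$
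Apply (2.3) and Markov's inequality to the sums of squares, the window means, and the coordinates in orthonormal bases of the two column spaces. Each unit is irregular with probability at most $CL^{-q/4}$. The number $M'$ of irregular units is thus $O_P(ML^{-q/4})$.

For a regular unit, put $z=(\varsigma_i^2+\sigma_i^2)^{1/2}\ge C_0^{-1/2}$. In $\|x_i^{(a)}\|^2$ the cross term is at most $2(1+\eta)\eta\varsigma_i\sigma_i$ in absolute value. It follows that $|\|x_i^{(a)}\|^2-z^2|\le5\eta z^2$, and so
$$\big|\|x_i^{(a)}\|-z\big|\le5\eta z,\qquad\|P_1x_i^{(1)}\|\ge(R_i-2\eta)z,\qquad\|P_1x_i^{(2)}\|\le2\eta z.$$
Hence $\psi(x_i^{(2)})=0$. If $R_i\ge R$, then also $\|P_1x_i^{(1)}\|-\rho\|x_i^{(1)}\|\ge\eta z$, so $\psi(x_i^{(1)})=1$ for large $N$. Therefore
$$G_1^S\ge M(R)-M',\qquad G_2^S\le M'.$$

*Units outside $S$.* By independence and Lemma 4, the number of these units with $\psi(u_i^{(2)})>0$ is $O_P(Ne^{-JL})$. The function $\psi$ is $2\log N$-Lipschitz for $\|\cdot\|$. By (2.2), the weak loadings therefore change $\sqrt{G_2^0}$ by $O_P(\log N)$. Thus
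$$G_2^0=O_P(Ne^{-JL}+\log^2N).$$

Lemma 3 also gives $G_1^0\ge G_2^0-2\Delta\sqrt{G_2^0}$. Combining these bounds,
$$\hat M\ge M(R)-2M'-4\Delta\sqrt{M'+G_2^0}-\Delta^2.$$
Since $\Delta^2=r\omega_NL$, $2\Delta\sqrt{M'}\le\Delta^2+M'$ and $\log N=o(\Delta)$, this proves (3.4). ∎

### A.4 Proof of Proposition 1

Let $L$ be the smaller of $[M^{4/(q+4)}]$ and the largest admissible length, which is asymptotic to $T$. For some $\delta>0$ and all large $N$,
$$(1-\delta)JL\ge(1-2\alpha_0+\delta)\log N.$$
The last term of (3.4), divided by $M$, is then at most $C(\omega_NN^{-\delta}Le^{-\delta JL})^{1/2}=o(L^{-q/4})$. Hence
$$(M(R)-\hat M)_+/M=O_P(T^{-q/4}+\omega_NM^{-q/(q+4)}).$$
Both claims follow from this, Theorem 3(i), and $M=N^{\alpha_0}\{1+O(1/M)\}$. ∎

### A.5 Proof of Theorem 4

(i) In the proof of Theorem 3, $\rho$ may be arbitrarily close to $R$. By Lemma 4, every $J<I(R)$ is then allowed, and Proposition 1(ii) applies.

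(ii) Let $f\in\mathbb R^T$ be the path of the first factor, and put $\sigma^2=1-R^2$ and $\delta=T^{-1/4}$. Given the factors, generate the units independently. For $i\notin S$, let $x_i\sim\mathcal N(0,\mathbf I_T)$. For $i\in S$, let $x_i=Rf+\sigma z_i$, where $z_i$ is standard normal conditioned on
$$\mathcal A=\big\{z:\ \big||z|^2-T\big|\le\delta T,\ \ |z'f|\le\delta\sqrt T|f|\big\}.$$

By Chebyshev's inequality, $\mathcal A$ has normal probability at least $1/2$ for large $T$, whatever $f$ is. The conditional density of $z_i$ is thus at most twice the normal density. So (2.3) holds with $\sigma_i=\sigma$. Moreover $R_i=R$ and $D_N=O(1)$.

With probability tending to one, $|f|^2\le(1+\delta)T$. For $x=Rf+\sigma z$ with $z\in\mathcal A$, we then have
$$|x|^2-|z|^2=R^2(|f|^2-|z|^2)+2R\sigma z'f\le4\delta T.$$
The likelihood ratio therefore satisfies
$$\ell(x)\le2\sigma^{-T}e^{(|x|^2-|z|^2)/2}\le N^{cI(R)+o(1)},$$
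and it vanishes at all other $x$. Since $E_0\ell^2\le\sup\ell$, we get $\varepsilon_2\le N^{\alpha_0-1+cI(R)+o(1)}$. Lemma 5 gives both claims. ∎

## Appendix B: Some lemmas

**Lemma 1.** *(a) Under Assumption 1, $\Sigma_0$ is positive definite and $\Sigma_d\to0$ as $d\to\infty$. The sample cross-covariance of $F_t$ and $F_{t+d}$ over $L$ consecutive periods is $\Sigma_d+O_P(L^{-1/2})$, with a bound that does not depend on $d$.*

*(b) Under Assumption 2, the sum of the errors of any $n$ units has autocovariances whose absolute values add up to at most $Cn$.*

*(c) Errors that satisfy Assumption 2 and are independent of the factors satisfy (2.3), with $\sigma_i^2=Eu_{it}^2$ and a possibly larger $C_0$.*

For the next lemma, let $\Gamma=(\gamma(t-t'))_{t,t'\le T}$ and $s_w^2=w'\Gamma w$, and define
$$\Gamma^\circ=\Gamma^{-1}-\frac{\Gamma^{-1}\mathbf 1\mathbf 1'\Gamma^{-1}}{\mathbf 1'\Gamma^{-1}\mathbf 1},\qquad\theta_i(w)=\frac{w'\mathbf F\beta_i}{A_Ns_w},\qquad m(w,y)=\sum_{i\in S}N^{-(y-\theta_i(w))^2}.$$

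**Lemma 2.** *Let the conditions of Theorem 2 hold.*

*(a) Both $\mathbf F'\Gamma^{-1}\mathbf F/T$ and $\mathbf F'\Gamma^\circ\mathbf F/T$ converge in probability to $H$, which is positive definite.*

*(b) If $\alpha_0\le1/2$, then*
$$\sup_{w,y}\big|K(w,y)^{1/2}-\{N^{1-y^2}+m(w,y)\}^{1/2}\big|=O_P(\log^4N).$$

**Lemma 3.** *Let the conditions of Theorem 3 hold, and put $G_a^0=\sum_{i\notin S}\psi(x_i^{(a)})^2$. With probability tending to one, $|\sqrt{G_1^0}-\sqrt{G_2^0}|\le\Delta$ for all $(L,V,\rho)$.*

**Lemma 4.** *Let Assumption 1 hold, let $\rho\in(0,1)$, and let $P_1$ project onto the span of the centred factor paths over periods $1,\dots,L$. There are $J>0$ and events $\mathcal E_L$, determined by the factor process and its innovations, such that $P(\mathcal E_L)\to1$ and*
$$\sup_{y\in\mathbb R^L}P(\mathcal E_L,\ \|P_1y\|>\rho\|y\|)\le Ce^{-JL}.$$
*If the $F_t$ are i.i.d. $\mathcal N(0,\mathbf I_r)$, any $J<I(\rho)$ may be taken.*

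**Lemma 5.** *Let $\alpha_0<1$. Given the factors and $S$, suppose that the units are independent, with law $P_0$ outside $S$ and law $\ell\,dP_0$ in $S$. Here $\ell$ may depend on the factors. For a fixed $p\in(1,2]$, put $\varepsilon_p=(M/N)^{p-1}E_0\ell^p$. If $M\varepsilon_p\xrightarrow{P}0$, the exponent is undetectable. If $\varepsilon_p\xrightarrow{P}0$, the units are unlocatable.*

## Appendix C: Proofs of Lemmas 1–5

**Proof of Lemma 1.** Let $Z$ be a function of independent variables indexed by $\iota$. Let $Z^\iota$ be obtained by replacing the $\iota$th variable with an independent copy. Burkholder's and Minkowski's inequalities, applied to the Doob martingale, give for $p\ge2$
$$\|Z-EZ\|_{L^p}^2\le C\sum_\iota\|Z-Z^\iota\|_{L^p}^2. \tag{C.1}$$

Each error series, and each shifted coordinate of $F_t$, has the form $y_t=\sum_\iota a_{t\iota}\epsilon_\iota$. Here the $\epsilon_\iota$ are i.i.d., and $(|a_{t\iota}|)$ has bounded row and column sums. For two such series and $Z=\sum_{t\in W}y_t\tilde y_t$, Hölder's inequality gives
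$$\|Z-Z^\iota\|_{L^{q/2}}\le C\sum_{t\in W}(|a_{t\iota}|+|\tilde a_{t\iota}|).$$
The squares of these bounds sum to at most $C|W|$. For $Z=\sum_tw_ty_t$, the corresponding sum is at most $C|w|^2$ by Schur's test. Thus (C.1) proves (c). With $q=4$, it also proves the last claim of (a).

The matrix $\Sigma_0$ is the Kronecker product of an identity matrix and a Toeplitz matrix with symbol $|\sum_jb_je^{\mathrm ijx}|^2$. This symbol is continuous and not identically zero, so $\Sigma_0$ is positive definite. Summability of $(b_j)$ gives $\Sigma_d\to0$.

For (b), let $\varphi_j$ be the sum of $\phi_{ij}$ over the $n$ units. The absolute autocovariances add up to at most $C_0^2\sum_j\varphi_j^2\le C_0^4n$. ∎

**Proof of Lemma 2.** (a) The eigenvalues of $\Gamma$ lie in $[1/C,C]$. By Wiener's lemma, $\gamma^-$ is absolutely summable. Put $\tilde F_t=\sum_k\gamma^-(k)F_{t+k}$, so that $F_t=\sum_{t'\in\mathbb Z}\gamma(t-t')\tilde F_{t'}$.

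Row $t$ of $\mathbf F-\Gamma\tilde{\mathbf F}$ has $L^2$ norm at most $C\sum_{|k|\ge\min(t,T+1-t)}|\gamma(k)|$. Hence $E|\mathbf F-\Gamma\tilde{\mathbf F}|^2=o(T)$, and the ergodic theorem gives
$$\mathbf F'\Gamma^{-1}\mathbf F/T=\mathbf F'\tilde{\mathbf F}/T+o_P(1)\xrightarrow{P}H.$$
The limit dominates $\Sigma_0/C$. Finally, $E|\mathbf F'\Gamma^{-1}\mathbf 1|^2\le CT$ and $\mathbf 1'\Gamma^{-1}\mathbf 1\ge T/C$, so $\Gamma^\circ$ gives the same limit.

(b) Let $\mathbf U$ and $\mathbf Y$ be the $N\times T$ matrices of errors and common components. Since $|\Pi|^2\le CN$, the Gaussian fourth-moment formula gives $E|\mathbf U'\mathbf U/N-\Gamma|^2\le CT^2/N$. Also $E|\mathbf Y|^2\le CMT$ and $E|\mathbf U'\mathbf Y|^2\le CMT^2$. As $M\le\sqrt N$,
$$\sup_w|\hat s_w^2-s_w^2|=O_P(TN^{-1/2}).$$
Define $z_i^0=w'u_i/s_w+A_N\theta_i(w)1(i\in S)$. The last display, the identity $|z|=\sqrt N$ and (2.2) give $\sup_w|z-z^0|=O_P(T)$.

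Write $K^{1/2}=\Psi_y(z)$. This is the Euclidean norm of a vector whose $i$th entry is a $Ch^{-3/2}$-Lipschitz function of $z_i$. So $\Psi_y$ is $Ch^{-3/2}$-Lipschitz, and replacing $z$ with $z^0$ costs $O_P(\log^{5/2}N)$.

Condition on the factors and loadings, and write $E^*$ and $P^*$ for the conditional expectation and probability. Then $z^0$ is Gaussian with covariance $\Pi$, and
$$E^*\Psi_y(z^0)^2=(N-M)N^{-y^2}+m(w,y).$$
The square root of this differs from $\{N^{1-y^2}+m(w,y)\}^{1/2}$ by at most $M/\sqrt N\le1$. Gaussian concentration for Lipschitz functions gives
$$P^*\big(|\Psi_y(z^0)-\{E^*\Psi_y(z^0)^2\}^{1/2}|>Ch^{-3/2}(1+x)\big)\le2e^{-x^2}.$$
Apply this with $x=\log^2N$ on an $N^{-1}$-net of the pairs $(w,y)$. Such a net needs at most $\exp(C\log^2N)$ points.

The map $(w,y)\mapsto\Psi_y(z^0)$ is Lipschitz with constant $\Lambda=Ch^{-3/2}(|\mathbf U|+|\mathbf Y|+A_N\sqrt N)$. Its conditional $L^2$ norm is Lipschitz with constant $(E^*\Lambda^2)^{1/2}$. Both constants are $o_P(N)$, so the bound extends from the net to all $(w,y)$. ∎

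**Proof of Lemma 3.** We use Theorem 13 of Maurer (2006), as restated in Theorem 7 of Maurer and Pontil (2009). Let $Z$ be a function of finitely many independent variables, and let $\delta_j$ be $Z$ minus its infimum over the $j$th variable. Suppose that $\delta_j\le1$ for all $j$, and that $\sum_j\delta_j^2\le QZ$ with $Q\ge1$. Then, for $x>0$,
$$P(Z-EZ>x)\le e^{-x^2/(2QEZ+Qx)},\qquad P(EZ-Z>x)\le e^{-x^2/(2QEZ)}. \tag{C.2}$$
Below, all sums over $i$ exclude $S$.

*Step 1: truncation.* Choose $B\ge1$ with $\chi(B)^2+NE[\nu^21(|\nu|>B)]\le D_N$. Let $\tilde u_{it}$ be built as in Assumption 2 from the centred versions $\tilde\nu_{jl}$ of $\nu_{jl}1(|\nu_{jl}|\le B)$. By (2.2), the variable $Y_t=\sum_i(x_{it}-\mu_i-\tilde u_{it})^2$ has $EY_t\le CD_N$. Both windows lie in $[1,2L]$, so
$$\sup_L\frac1L\sum_i\|x_i^{(a)}-\tilde u_i^{(a)}\|^2\le4\sum_t\frac{Y_t}{t^2}=O_P(D_N). \tag{C.3}$$
Put $Z_a=\sum_i\psi(\tilde u_i^{(a)})^2$. Since $\psi$ is $2\log N$-Lipschitz, (C.3) gives $|\sqrt{G_a^0}-\sqrt{Z_a}|/\Delta=o_P(1)$ uniformly in $(L,V,\rho)$. Truncation preserves strict stationarity, so $EZ_1=EZ_2$.

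*Step 2: fixed $(L,V,\rho)$.* The variable $Z_a$ is a function of the independent vectors $e_j=(\sum_l\xi_{jl}\tilde\nu_{j,t-l})_t$, whose entries lie in $[-2C_0B,2C_0B]$. Write $\psi_i=\psi(\tilde u_i^{(a)})$ and $\chi_{ij}=\min(1,B|\phi_{ij}|)$. Changing $e_j$ changes $\psi_i$ by at most $C\chi_{ij}\log N$.

For any real numbers, $\psi^2-\psi'^2\le2\psi(\psi-\psi')$. Hence $\delta_j\le C\log N\sum_i\chi_{ij}\psi_i$. The Cauchy–Schwarz inequality then gives
$$\delta_j\le Q,\qquad\sum_j\delta_j^2\le Q^2Z_a,\qquad\text{where }Q=CD_N^{1/2}\log N\ge1.$$
Apply (C.2) to $Z_a/Q$. Use the upper deviation $y(2\sqrt{EZ_a}+y)$ of $Z_a$ and, when $y<\sqrt{EZ_a}$, the lower deviation $y(2\sqrt{EZ_a}-y)$. This yields
$$P\big(|\sqrt{Z_a}-\sqrt{EZ_a}|>y\big)\le2e^{-y^2/(2Q^2)}. \tag{C.4}$$
Infinitely many $j$ are handled by truncating the sum over $j$. The truncated sums converge uniformly because the row sums of $(|\phi_{ij}|)$ are finite.

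*Step 3: uniformity.* Fix $L$ and $k=\dim V$. A volume bound for $L\times k$ orthonormal frames gives a net of at most $(5N)^{2kL}$ pairs $(V,\rho)$. It approximates every $P_V$ in operator norm, and every $\rho$, to within $1/N$.

Moving to the net changes $\sqrt{Z_a}$ by at most $2N^{-1}\log N\,(\sum_i\|\tilde u_i^{(a)}\|^2)^{1/2}$. As in (C.3), $\sup_LL^{-1}\sum_i\|\tilde u_i^{(a)}\|^2=O_P(N)$, so this change is uniformly $o_P(\Delta)$.

By (C.4), the probability that a deviation exceeds $\Delta/4$ at some net point is at most
$$4\sum_{k,L\ge1}\exp\big[-kL\{\omega_N/(32Q^2)-2\log(5N)\}\big].$$
This tends to zero because $\omega_N/(D_N\log^3N)\to\infty$. Together with Step 1, this proves the lemma. ∎

**Proof of Lemma 4.** We may assume that $y\perp\mathbf 1$ and $|y|^2=L$. Let $e_0$ be the smallest eigenvalue of $\Sigma_0$, and put $\delta=\rho(e_0/8)^{1/2}$. Build $F_t^B$ from the factor innovations truncated at $B$ and recentred. Choose the constant $B$ so that $E|F_t-F_t^B|^2<\delta^2$.

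Let $\mathcal E_L$ be the event that $L^{-1}\sum_{t\le L}|F_t-F_t^B|^2\le\delta^2$ and that all eigenvalues of the sample covariance of the factors exceed $e_0/2$. By ergodicity, $P(\mathcal E_L)\to1$.

On $\mathcal E_L$, the inequality $\|P_1y\|>\rho$ implies $|\sum_ty_tF_t|>2\delta L$, and hence $|\sum_ty_tF_t^B|>\delta L$. Each coordinate of the last sum is a weighted sum of independent centred variables with range at most $2B$. By Young's inequality, the squared weights add up to at most $L(\sum_j|b_j|)^2$. Hoeffding's inequality gives the bound $2re^{-JL}$, with
$$J=\frac{\delta^2}{2rB^2(\sum_j|b_j|)^2}.$$

In the Gaussian case, the factor space is uniformly distributed among the $r$-dimensional subspaces of $\mathbf 1^\perp$. Thus $\|P_1y\|^2$ has the $\mathrm{Beta}(r/2,(L-1-r)/2)$ law. Bounding its density on $(\rho^2,1)$ gives a tail of at most $CL^{r/2}(1-\rho^2)^{(L-3-r)/2}$ for large $L$. This is $O(e^{-JL})$ for every $J<I(\rho)$. ∎

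**Proof of Lemma 5.** By bounded convergence, it suffices to argue conditionally on the factors. The likelihood ratio of the whole panel is
$$\mathcal L=\binom NM^{-1}\sum_S\prod_{i\in S}\ell(x_i).$$
Define $\tilde{\mathcal L}\le\mathcal L$ in the same way from $\tilde\ell=\ell\,1(\ell\le N/M)$. We have $E_0\tilde\ell\ge1-\varepsilon_p$, so $E_0\tilde{\mathcal L}\ge1-M\varepsilon_p$. We also have $E_0\tilde\ell^2\le\varepsilon_pN/M$.

Let $S'$ be an independent copy of $S$. A given set $\mathcal A$ lies in $S'$ with probability at most $(M/N)^{|\mathcal A|}$. Expanding over the subsets of $S$ therefore gives
$$E_0\tilde{\mathcal L}^2\le E(1+\varepsilon_pN/M)^{|S\cap S'|}\le(1+\varepsilon_p)^M.$$
If $M\varepsilon_p\to0$, then $\tilde{\mathcal L}\to1$ in $L^2$ and $E_0(\mathcal L-\tilde{\mathcal L})\to0$. Thus $E_0|\mathcal L-1|\to0$, which is the first claim.

For the second claim, list $S$ in random order as $i_1,\dots,i_M$, and condition on $i_2,\dots,i_M$. Let $E'$ be the expectation when only these $M-1$ units are loaded. By Hölder's inequality,
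$$P(i_1\in\hat S)=\frac{1}{N-M+1}\sum_{i\notin\{i_2,\dots,i_M\}}E'\big[\ell(x_i)1(i\in\hat S)\big]\le(E_0\ell^p)^{1/p}\Big(\frac{2M}{N-M+1}\Big)^{1-1/p}\le C\varepsilon_p^{1/p}.$$
After averaging over the conditioning, the left side equals $E|\hat S\cap S|/M$. ∎

## References

Bai, J. (1994). Least squares estimation of a shift in linear processes. *Journal of Time Series Analysis* 15, 453–472.

Bailey, N., Kapetanios, G. and Pesaran, M. H. (2016). Exponent of cross-sectional dependence: estimation and inference. *Journal of Applied Econometrics* 31, 929–960.

Bailey, N., Kapetanios, G. and Pesaran, M. H. (2021). Measurement of factor strength: theory and practice. *Journal of Applied Econometrics* 36, 587–613.

Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods*, 2nd ed. Springer.

Cai, T. T., Jin, J. and Low, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. *Annals of Statistics* 35, 2421–2449.

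Chen, W. and Lam, C. (2024). Factor strength estimation in vector and matrix time series factor models. arXiv:2405.07294.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32, 962–994.

Gao, J., Pan, G., Yang, Y. and Zhang, B. (2019). Estimation of cross-sectional dependence in large panels. arXiv:1904.06843.

Harris, K. D. (2020). A shift test for independence in generic time series. arXiv preprint.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6, 47–69.

Maurer, A. (2006). Concentration inequalities for functions of independent variables. *Random Structures and Algorithms* 29, 121–138.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *Proceedings of COLT*. arXiv:0907.3740.

Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Annals of Statistics* 34, 373–393.

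Stoepker, I. V., Castro, R. M., Arias-Castro, E. and van den Heuvel, E. (2020). Anomaly detection for a large number of streams: a permutation-based higher criticism approach. arXiv:2009.03117.

Uematsu, Y. and Yamagata, T. (2023). Estimation of sparsity-induced weak factor models. *Journal of Business and Economic Statistics* 41, 213–227.

Wei, J. and Zhang, Y. (2023). Does principal component analysis preserve the sparsity in sparse weak factor models? arXiv:2305.05934.
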